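\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\V}{\mathcal V}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Volatility Towers for Time Series Generation:\\
Closure Depth and the Exact Cost of Each Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
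\maketitle

\begin{abstract}
Triangular-reference Schrödinger bridges generate a time series jointly with a
hierarchy of latent covariance descriptors. We determine how deep such a
hierarchy must be and how accurately each level can be extracted from data. The
series consists of $d$ coordinates of a hidden elliptic diffusion in $\R^n$, and
each level records the spot covariations of the preceding ones. For a generic
covariance, $O(\log\log n)$ levels determine the entire hidden state and make
the augmented process Markov. From $N$ observations, a quantity that first
appears at level $\ell$ can be estimated at the rate $N^{-1/2^{\ell+1}}$ without
knowledge of the model, and no faster with it. A quantity that appears at no
level cannot be estimated consistently. An explicit matrix recursion gives the
exact asymptotic risk at every depth, and generically the nonlinear filter is
asymptotically Gaussian with this variance. The lower bound rests on a
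triangular reference whose $k$-th level is frozen on intervals of length of
order $N^{-1/2^k}$.
\end{abstract}

\section{Introduction}

A generator of time series needs a state: a finite summary of the past from
which the future can be drawn with the correct law. For prices, the last
observation is not such a summary, because volatility is driven by unobserved
factors.

Building on the Schrödinger bridge of \cite{HHP}, Bocchi \cite{Bocchi} augments
the series with a hierarchy of levels. Each level is a covariance descriptor
that fixes the frozen Gaussian reference of the level before it. The descriptors
are computed from the data, possibly at high frequency, and are then treated as
observed. The statistical theory of these generators \cite{Bocchi,MP,SSS} takes
the conditioning variables as given, as does the analysis of the reference noise
in \cite{PGJ}. Two questions precede that theory. Does the hierarchy close, so
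that finitely many levels form a state? And how accurately can each level be
known from the series itself?

We answer both when the series $X$ consists of $d$ coordinates of a uniformly
elliptic diffusion $Z$ in $\R^n$. We use the instantaneous form of the hierarchy,
which we call the \emph{tower}. It starts from $X$, and each level adds the spot
covariations of everything obtained so far. For one price, level one is the
variance, and level two adds leverage and volatility of volatility. Up to level
$k$ there are $n_k$ descriptors, where
\begin{equation}\label{eq:count}
n_0=d,\qquad n_{k+1}=d+\tfrac12n_k(n_k+1).
\end{equation}

Our first result, Theorem~\ref{thm:closure}, is an embedding theorem. For a
generic covariance, the descriptors up to level $k$ determine the hidden state
and form a Markov process if $n_k>n$, and they are not Markov if $n_k<n$. For a
scalar series the counts are $1,2,4,11,67,2279,\dots$, so the tower closes very
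quickly.

The main result, Theorem~\ref{thm:main}, gives the cost of each level. Suppose
that $X$ is observed at the times $i/N\le1$. For generic models and every smooth
Lipschitz function $f$ of the descriptors up to level $\ell$,
\[
N^{1/2^{\ell}}\,\Var\bigl(f(Z_1)\mid X_0,X_{1/N},\dots,X_1\bigr)
\longrightarrow \V_\ell f(Z_1),
\]
and the conditional law is asymptotically Gaussian. The limit is explicit, and
it is positive exactly where $f$ depends on the new coordinates of level $\ell$.
The lower bound, and its local attainability, need no genericity. Thus each
further level squares the number of observations needed for a given accuracy.
The tower is also complete: a function that varies in a direction which no level
detects is not determined even by the continuous path of $X$. Consequently the
state of a generic $n$-dimensional diffusion is recovered from one coordinate at
a polynomial rate whose optimal exponent has order $1/\log n$.

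The first two levels have a substantial literature. Nelson and Foster \cite{NF}
found the rate $N^{-1/4}$ for spot volatility and the best constant among ARCH
filters; our recursion starts from their constant. Hoffmann \cite{Hoffmann}
proved that $N^{-1/4}$ is the optimal rate for a parameter in the volatility of
volatility, and Vetter \cite{Vetter} attained it for the integrated quantity.
The corresponding spot rate is $N^{-1/8}$; see the discussion in \cite{CT}. We
know of no published optimal rate beyond level two, and of no exact filtering
risk beyond level one. Iterated covariations are used as statistics in
\cite{BMMRT,AMS}. Quadratic variation is treated as an additional noiseless
observation in singular filtering \cite{JL,CKX}. Theorem~\ref{thm:closure} is an
analogue of Takens' theorem \cite{Takens}, in its almost-everywhere form
\cite{BGS}, with covariations in place of delays. Different stochastic
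extensions of that theorem appear in \cite{SBDH,Garcia}.

The obstacle to a lower bound is that a change in a deep level alters the
quadratic variation of all shallower ones, so Girsanov's theorem does not apply
directly. We use a coupling with feedback, in the spirit of \cite{Hairer}, in
which level $k$ relaxes on the time scale $N^{-1/2^k}$. On these scales the
entropy costs of all levels have the same order. The coupling replaces the
diffusion by a triangular frozen reference whose likelihood can be analysed one
level at a time. In the limit, each level is a Brownian motion observed in white
noise. The Fisher information of that experiment, and the sine statistics and
weights that attain it, are due to Gloter and Jacod \cite{GJ}, Reiß \cite{Reiss},
and Bibinger, Hautsch, Malec and Reiß \cite{BHMR}. We show that this experiment
reproduces itself at every depth.

Section~\ref{sec:tower} constructs the tower, proves closure and defines the
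recursion. Section~\ref{sec:frozen} introduces the reference and derives the
lower bound. Section~\ref{sec:stat} constructs the estimators and proves the main
theorem, and Section~\ref{sec:examples} gives examples.
Appendix~\ref{app:tech} contains a transition density estimate and the
likelihood analysis.

\section{The descriptor tower and its conditional structure}\label{sec:tower}

Let $1\le d<n$ and
\[
dZ_t=b(Z_t)\,dt+a(Z_t)^{1/2}\,dW_t,\qquad Z_t\in\R^n,
\]
with filtration $(\F_t)$ and an arbitrary initial law. We assume that $a$ and $b$
are in $C_b^\infty$, meaning bounded together with all derivatives, and that $a$
is uniformly elliptic. The transition density is then continuous and positive
and has a Gaussian upper bound \cite{Friedman}. In particular, the densities of
$Z_t$, $\frac12\le t\le1$, are uniformly bounded.

Write $x$ for the first $d$ coordinates and $X=x(Z)$. Put $\Delta=1/N$ and
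$\X_N=\sigma(X_{i\Delta}:0\le i\le N)$. An \emph{estimator} is any
$\X_N$-measurable variable. It may depend on the model unless we say otherwise.

\subsection{Triangular coordinates}

Let $\Gamma(f,g)=\nabla f^\top a\nabla g$, so that
$d\langle f(Z),g(Z)\rangle_t=\Gamma(f,g)(Z_t)\,dt$. Define increasing families of
formal expressions, with $\Gamma$ symmetric, by
\[
\T_0=\{x_1,\dots,x_d\},\qquad
\T_{k+1}=\T_0\cup\{\Gamma(f,g):f,g\in\T_k\}.
\]
Let $\Phi_k:\R^n\to\R^{n_k}$ list the members of $\T_k$. All its derivatives of
positive order are bounded. Put
\[
E_k(z)=\operatorname{span}\{df(z):f\in\T_k\}.
\]
A point is \emph{regular} if $\dim E_0,\dots,\dim E_n$ are constant near it.
These dimensions are bounded and lower semicontinuous, so the regular points
form an open dense set.

\begin{lemma}[Triangular coordinates]\label{lem:coord}
Near a regular point there are coordinates $(z^0,\dots,z^L,z^*)$, ranging over a
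box, in which $z^0=x$ and $z^k$ is a nonempty vector of members of $\T_k$. Take
$z^k$ empty for $k>L$, and put $a_k=\Gamma(z^{\le k},z^{\le k})$. For every $k$:
\begin{enumerate}
\item[(i)] $E_k$ is spanned by $dz^{\le k}$, so a function with $df\in E_k$ on the
box depends only on $z^{\le k}$;
\item[(ii)] $a_k$ depends only on $z^{\le k+1}$;
\item[(iii)] $\partial_va_k\ne0$ for each nonzero vector $v$ in the directions of
$z^{k+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L\le n-d$ be the first index with $\dim E_L=\dim E_{L+1}$. For $k\le L$
choose $z^k$ in $\T_k$ so that $dz^k$ completes a basis of $E_{k-1}$ to one of
$E_k$, and then complete the chart by $z^*$. Constancy of the dimensions gives
(i) for $k\le L+1$. In particular, $a_L$ depends only on $z^{\le L}$. For
functions $f,g$ of $z^{\le k}$,
\begin{equation}\label{eq:chain}
\Gamma(f,g)=(\partial_{\le k}f)^\top a_k\,\partial_{\le k}g .
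\end{equation}
By induction all later descriptors depend only on $z^{\le L}$, which proves (i).
The entries of $a_k$ belong to $\T_{k+1}$, which gives (ii). Each component of
$z^{k+1}$ has the form \eqref{eq:chain}. Hence $\partial_va_k=0$ forces
$v=\partial_vz^{k+1}=0$.
\end{proof}

\subsection{Generic closure}

The admissible covariances $a$ form an open subset $\mathcal A$ of the Fréchet
space of symmetric matrix fields in $C_b^\infty$. A property is \emph{generic} if
it holds on a countable intersection of open dense subsets of $\mathcal A$.

\begin{theorem}[Closure depth]\label{thm:closure}
For generic $a$ and every $b$, the following hold.
\begin{enumerate}
\item[(i)] On an open set of full Lebesgue measure, $\dim E_k=\min(n,n_k)$ for
all $k$.
\item[(ii)] If $n_k>n$, then $\Phi_k$ is injective on a Borel set of full measure,
and $(\Phi_k(Z_t))_{t>0}$ is a Markov process.
\item[(iii)] If $n_k<n$, then $(\Phi_k(Z_t))_{t>0}$ is not a Markov process.
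\end{enumerate}
\end{theorem}

\begin{proof}
Number the expressions so that $\T_k=\{t_1,\dots,t_{n_k}\}$. For $\nu>d$ we have
$t_\nu=\Gamma(t_{i_\nu},t_{j_\nu})$ with $i_\nu\le j_\nu<\nu$, and the pairs
$(i_\nu,j_\nu)$ are distinct. Both $\Psi=(t_1,\dots,t_{n+1})$ and
$D=\det(dt_1,\dots,dt_n)$ are polynomials in a finite jet of $a$, base point
included.

Consider, near the origin and for small constants $c_\nu$, the covariance
obtained from $\Id$ as follows. For $d<\nu\le n$, add $z_\nu+c_\nu$ to the entry
$(i_\nu,j_\nu)$. Add $c_{n+1}$ to the entry $(i_{n+1},j_{n+1})$, and fill in the
matrix symmetrically. Here $z_\nu$ is the $\nu$-th Euclidean coordinate. Induction
gives
\[
t_\nu=\delta_{i_\nu j_\nu}+z_\nu+c_\nu\quad(d<\nu\le n),\qquad
t_{n+1}=\delta_{i_{n+1}j_{n+1}}+c_{n+1}.
\]
At this jet $D=1$. Varying $x$ and $c$ shows that $\Psi$, as a map on jet space,
has rank $n+1$ there. So the set $\mathcal S$ of jets where $D=0$ or $\Psi$ is not
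a submersion is a proper algebraic set. It is therefore a finite union of
submanifolds of positive codimension. The pairs of jets outside $\mathcal S$ with
equal values of $\Psi$ form a submanifold $\mathcal W$ of codimension $n+1$.

The multijet transversality theorem \cite[Theorem II.4.13]{GG} states that,
generically, the jets of a map at one point, or at two distinct points, are
transverse to a given submanifold. Its proof uses countably many open conditions
on compact sets and small cut-off polynomial perturbations, so it applies in
$\mathcal A$. For generic $a$, the points whose jet lies in $\mathcal S$ thus form
a closed null set, which proves (i). The pairs of distinct points whose jets lie
in $\mathcal W$ form a manifold of dimension $n-1$, and its projection to $\R^n$
is null. Off these two null sets $\Psi$ is injective. If $n_k>n$, then $Z_t$ is
almost surely a Borel function of $\Phi_k(Z_t)$ for each $t>0$, and (ii) follows.

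For (iii), note that $\Phi_{k+1}(Z_t)$ is determined by the past of $\Phi_k(Z)$ and
also by its future: differentiate the quadratic variation from either side. The
Markov property would make it a function of $\Phi_k(Z_t)$. By (i), there is a box
as in Lemma~\ref{lem:coord} in which $z^{k+1}$ is nonempty. Since $Z_t$ has a
positive density there, $z^{k+1}(Z_t)$ is not a function of $z^{\le k}(Z_t)$.
\end{proof}

\subsection{The information recursion}

In triangular coordinates, let
\[
B_k=\Gamma(z^k,z^{<k})\,a_{k-1}^{-1},\qquad
Q_k=\Gamma(z^k,z^k)-B_ka_{k-1}B_k^\top,\qquad Q_0=a_0 .
\]
These are the regression coefficient and the residual covariance of level $k$
given the shallower levels. For a positive definite matrix $I$ of the size of
$Q_k$, and for $v$ in the directions of $z^{k+1}$, put
\[
C_k(\omega;I)=a_k+\omega^2\diag(0,I^{-1}),\qquad
F_k(\omega;I)(v,v)=\tfrac12\tr\bigl[(C_k(\omega;I)^{-1}\partial_va_k)^2\bigr].
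\]
We identify quadratic forms with matrices and define
\begin{equation}\label{eq:rec}
I_1(v,v)=\tfrac12\tr\bigl[(a_0^{-1}\partial_va_0)^2\bigr],\qquad
I_{k+1}=\frac1\pi\int_0^\infty F_k(\omega;I_k)\,d\omega,\qquad
P_kI_kP_k=Q_k,
\end{equation}
where $P_k$ is the positive definite solution.

To see that the integral converges, note that
$C_k^{-1}=\diag(a_{k-1}^{-1},0)+O((1+\omega^2)^{-1})$, while
$\partial_va_{k-1}=0$. Hence, locally uniformly in the point and in $I$,
\begin{equation}\label{eq:Fbound}
|F_k(\omega;I)|\le C(1+\omega^2)^{-1}.
\end{equation}
By Lemma~\ref{lem:coord}, $I_k$ is positive definite and depends only on
$z^{\le k}$. If $df\in E_\ell$ near a regular point, set
\begin{equation}\label{eq:V}
\V_\ell f=(\partial_\ell f)^\top P_\ell\,\partial_\ell f,
\end{equation}
where $\partial_\ell$ is the gradient in $z^\ell$, and $\V_\ell f=0$ if $\ell>L$.
Thus $\V_\ell f>0$ exactly where $df\notin E_{\ell-1}$. A triangular change of
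coordinates acts on $C_k$ and $\partial_va_k$ by the same congruence, so
$\V_\ell f$ does not depend on the coordinates.

\section{Triangular frozen references at nested resolutions}\label{sec:frozen}

\subsection{The frozen reference}

The time scale of level $k$ is
\[
\tau_k=\Delta^{1/2^k},\qquad\text{so that}\qquad\tau_{k+1}^2=\tau_k .
\]
Fix an integer $K\ge1$. Constants may depend on $K$, which is sent to infinity
only after $N$. Put $K_0=1$ and $K_k=K$ for $k\ge1$. Let $T_0=\Delta$,
$m_k=\lceil K\tau_k/T_{k-1}\rceil$ and $T_k=m_kT_{k-1}$. Then
\begin{equation}\label{eq:scales}
T_k=K_k\tau_k(1+O(\tau_k)),\qquad m_kT_k=K^2/K_{k-1}+O(\tau_k).
\end{equation}
The \emph{$k$-blocks} are the intervals $[1-(j+1)T_k,\,1-jT_k]$. Each consists of
$m_k\asymp\tau_k^{-1}$ blocks of order $k-1$, its \emph{sub-blocks}.

In this section $z_0$ is a regular point and $1\le\ell\le L$. We work in
triangular coordinates and merge all coordinates beyond level $\ell$ into one
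group, numbered $\ell+1$. We extend the coefficients to $\R^n$ by composing them
with a smooth coordinatewise map into the box that is the identity near $z_0$.
This preserves ellipticity and Lemma~\ref{lem:coord}(ii). Let $O$ be a small
compact neighbourhood of $z_0$, and condition on $Z_{1-T_\ell}=z\in O$. The
extension changes the law on the window $[1-T_\ell,1]$ by $o(1)$ in total
variation, uniformly in $z$.

Index the sampling times of the window by $i=0,\dots,i_*=T_\ell/\Delta$. Let
$[i]_k$ be the first index of the $k$-block containing the step from $i$ to $i+1$,
and put $[i]_{\ell+1}=0$. With independent standard Gaussian vectors $g_i$, the
reference is defined by $V_0=z$ and
\begin{equation}\label{eq:ref}
V^k_{i+1}-V^k_i=B_k(V_{[i]_k})\,(V^{<k}_{i+1}-V^{<k}_i)
+\sqrt\Delta\,Q_k(V_{[i]_k})^{1/2}g^k_{i+1},\qquad0\le k\le\ell+1 .
\end{equation}
The first term is absent for $k=0$. So level $k$ moves at every step, but its
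coefficients are updated only once per $k$-block.

\subsection{Stability of the frozen approximation}

\begin{proposition}[Exact matching of the observations]\label{prop:couple}
Uniformly in $z\in O$, the diffusion and the reference can be coupled so that
the samples of $X$ in the window equal $(V_i^0)_i$ with probability tending to
one, and $Z_1^{\le\ell}-V_{i_*}^{\le\ell}=O_{\PP}(\tau_\ell)$.
\end{proposition}

\begin{proof}
Let $\sigma$ be the block lower triangular square root of the covariance, with
block rows
$\sigma^k=B_k\sigma^{<k}+(0,\dots,0,Q_k^{1/2},0,\dots,0)$. The row $\sigma^k$
depends only on $z^{\le k+1}$. Call \emph{Euler chain} the chain with transition
kernel $\mathcal N(z,\Delta\sigma\sigma^\top(z))$. By Lemma~\ref{lem:hell}, its
squared Hellinger distance from the sampled diffusion on the window is at most
$CT_\ell\log^3N\to0$.

Write \eqref{eq:ref} as $V_{i+1}-V_i=\sqrt\Delta\,\tilde\sigma_ig_{i+1}$. Since
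$\E|V_i-V_{[i]_j}|^2\le C\tau_j$, induction on $k$ gives
$\E|\tilde\sigma^k_i-\sigma^k(V_i)|^2\le C\tau_k$. Define $Z'=V+\xi$, where
$\xi_0=0$, $\xi^0\equiv0$, and
\[
\xi^k_{i+1}=\Bigl(1-\frac\Delta{\tau_k}\Bigr)\xi^k_i
+\sqrt\Delta\,\bigl(\sigma^k(Z'_i)-\tilde\sigma^k_i\bigr)g_{i+1},
\qquad1\le k\le\ell+1 .
\]
The triangular dependence of $\sigma^k$ gives
\[
\E|\xi^k_{i+1}|^2\le\Bigl(1-\frac\Delta{\tau_k}\Bigr)\E|\xi^k_i|^2
+C\Delta\Bigl(\tau_k+\sum_{j\le k+1}\E|\xi^j_i|^2\Bigr).
\]
Let $u_k=\tau_k^{-2}\max_i\E|\xi^k_i|^2$ and $u_{\ell+2}=0$. Summing the geometric
series and using $\tau_{k+1}^2=\tau_k$, we obtain
\[
u_k\le C(1+u_{k+1})+C\tau_k\sum_{j\le k}u_j .
\]
Substitution from $k=\ell+1$ downwards yields
$\sum_ku_k\le C+o(1)\sum_ku_k$. Hence all the $u_k$ are bounded.

Given the past, $Z'_{i+1}-Z'_i$ is Gaussian. Its mean has blocks
$-\Delta\xi_i^k/\tau_k$. Its covariance is $\Delta\sigma'\sigma'^\top$, where
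$\sigma'$ is $\sigma(Z_i')$ with row $0$ replaced by $\sigma^0(V_i)$. The matrix
$\sigma'$ is uniformly invertible, and $|\sigma'-\sigma(Z'_i)|\le C|\xi_i^1|$. By
the chain rule and convexity, the entropy of the law of $Z'$ relative to the
Euler chain is at most
\[
C\sum_{i<i_*}\E\Bigl[|\xi_i^1|^2+\sum_{k\ge1}\frac{\Delta|\xi^k_i|^2}{\tau_k^2}\Bigr]
\le CT_\ell ,
\]
where we used $\tau_1^2=\Delta$. By Pinsker's inequality, $Z'$ can be coupled to
equal the sampled diffusion with probability tending to one. Finally,
$Z'^0=V^0$ and $\E|\xi_{i_*}^{\le\ell}|^2\le C\tau_\ell^2$.
\end{proof}

\subsection{The conditional law and the lower bound}

The next proposition is proved in Appendix~\ref{app:lik}.

\begin{proposition}[Conditional law under the reference]\label{prop:post}
There are a $\sigma$-field $\mathcal G_N$, containing $(V^0_i)_i$ and
$V_{i_*}^{<\ell}$, and a $\mathcal G_N$-measurable vector $\mu_N$ with the
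following property. The conditional law of
$\tau_\ell^{-1/2}(V^\ell_{i_*}-\mu_N)$ given $\mathcal G_N$ converges weakly to
$\mathcal N(0,P_\ell^K(z))$, in probability and uniformly in $z\in O$. The
matrices $P^K_\ell$ are continuous and converge to $P_\ell$ uniformly on $O$ as
$K\to\infty$.
\end{proposition}

For estimators $\hat f_N$ and a Borel set $A$, define the normalised error and the
excess risk by
\[
e_N=\tau_\ell^{-1/2}\bigl(f(Z_1)-\hat f_N\bigr),\qquad
\delta_N(A)=\E\bigl[(e_N^2-\V_\ell f(Z_1))\mathbf 1_A(Z_1)\bigr].
\]
Write $\gamma_c=\mathcal N(0,c)$ and $\gamma_c\chi=\int\chi\,d\gamma_c$.

\begin{proposition}[Lower bound]\label{prop:lower}
Let $\ell\ge1$, and let $f$ be smooth with $df\in E_\ell$ near a regular point
$z_0$. For every Borel subset $A$ of a small neighbourhood of $z_0$ and all
estimators, $\liminf_N\delta_N(A)\ge0$. Moreover,
\begin{equation}\label{eq:rigid}
\limsup_N\bigl|\E\bigl[G_N\bigl(\chi(e_N)-\gamma_{\V_\ell f(Z_1)}\chi\bigr)
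\mathbf 1_A(Z_1)\bigr]\bigr|
\le\Bigl(\PP(Z_1\in A)\limsup_N\delta_N(A)\Bigr)^{1/2}
\end{equation}
whenever $G_N$ is $\X_N$-measurable, $\chi$ is $1$-Lipschitz, and both are bounded
by one.
\end{proposition}

\begin{proof}
If $\ell>L$, then $\V_\ell f=0$ and the claim follows from the Cauchy--Schwarz
inequality. Otherwise fix $K$, and put $Z_-=Z_{1-T_\ell}$ and
$\V^K=(\partial_\ell f)^\top P^K_\ell\partial_\ell f$. Since the densities are
bounded, approximation of $\mathbf 1_A$ by continuous functions shows that
$\mathbf 1_A(Z_-)-\mathbf 1_A(Z_1)\to0$ in probability.

Condition on $\F_{1-T_\ell}$. By Proposition~\ref{prop:couple}, we may evaluate
$\hat f_N$ and $G_N$ on the samples $V^0$. Since $f$ depends only on $z^{\le\ell}$,
\[
f(Z_1)=f(V^{<\ell}_{i_*},Z_-^\ell)+\partial_\ell f(Z_-)\cdot(V^\ell_{i_*}-Z_-^\ell)
+o_{\PP}(\sqrt{\tau_\ell}).
\]
By Proposition~\ref{prop:post} there is a variable $R_N$, determined by the past
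and $\mathcal G_N$, such that
\begin{equation}\label{eq:conv}
\E[G_N\chi(e_N)\mathbf 1_A(Z_1)]
=\E\Bigl[G_N\mathbf 1_A(Z_-)\int\chi(R_N+y)\,\gamma_{\V^K(Z_-)}(dy)\Bigr]+o(1)
\end{equation}
for every bounded Lipschitz $\chi$.

The function $r\mapsto\int\min((r+y)^2,M)\,\gamma_c(dy)$ is nondecreasing in $|r|$.
It converges locally uniformly to $c+r^2$ as $M\to\infty$. For $c$ in a bounded
set it is therefore at least $c+\min(r^2,4)-\varepsilon_M$, where
$\varepsilon_M\to0$. Taking $G_N=1$ and $\chi(y)=\min(y^2,M)$ in \eqref{eq:conv}
gives
\[
\E[\mathbf 1_A(Z_-)\min(R_N^2,4)]
\le\delta_N(A)+\varepsilon_M+\sup_O|\V^K-\V_\ell f|+o(1).
\]
Letting $N$, $M$ and $K$ tend to infinity in this order proves the first claim.
For the second, deleting $R_N$ from \eqref{eq:conv} changes the right side by at
most $\E[\mathbf 1_A(Z_-)\min(|R_N|,2)]$. Apply the Cauchy--Schwarz inequality
and take the same limits.
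\end{proof}

\section{Statistical approximation and main convergence theorem}\label{sec:stat}

\subsection{Passing from one level to the next}

In this section $O(c)$ denotes a variable whose $L^p$ norm is at most $C_pc$ for
every $p<\infty$, uniformly in $N$ and in the block. Only blocks within $o(1)$ of
time $1$ are used.

Let $\phi$ be a smooth vector function whose derivatives of positive order are
bounded, and let $\Sigma\in C_b^\infty$ be a nonnegative matrix field. A
\emph{reading of $\phi$ of order $k\ge1$ with variance $\Sigma$} assigns to each
$(k-1)$-block $[s,s']$ a function $Y$ of the samples up to time $s'$ such that
\begin{equation}\label{eq:reading}
\begin{gathered}
Y=\phi(Z_s)+\eta+O(\tau_k),\qquad\eta=O(1),\qquad\E[\eta\mid\F_s]=0,\\
\Cov\bigl((\eta,g)\mid\F_s\bigr)=\diag(\Sigma(Z_s),\Id)+O(\sqrt{\tau_k}).
\end{gathered}
\end{equation}
Here $\eta$ is $\F_{s'}$-measurable and $g=(W_{s'}-W_s)/\sqrt{s'-s}$.

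Given such a reading, consider a $k$-block starting at $s$, with $m=m_k$ sub-blocks
and readings $Y_0,\dots,Y_{m-1}$. With $\psi_r(u)=\sqrt2\sin(\pi ru)$, define
\[
\zeta_r=-T_k^{-1/2}\sum_{j=0}^{m-1}
\Bigl(\psi_r\bigl(\tfrac{j+1}m\bigr)-\psi_r\bigl(\tfrac jm\bigr)\Bigr)Y_j,\qquad
\mathsf C_r=\Gamma(\phi,\phi)+\Bigl(\frac{\pi r}K\Bigr)^2K_{k-1}\Sigma .
\]

\begin{lemma}[Quadratic statistics are readings]\label{lem:read}
Any fixed vector of quadratic forms in finitely many $\zeta_r$ is a reading of
order $k+1$. Its target and variance at $z$ are the mean and covariance it would
have if the $\zeta_r$ were independent with laws $\mathcal N(0,\mathsf C_r(z))$.
The same holds for $k=0$, with the single statistic
$\zeta=(X_{s+\Delta}-X_s)/\sqrt\Delta$ and covariance $a_0$.
\end{lemma}

\begin{proof}
Sum by parts in the terms containing $\phi$, using $\psi_r(0)=\psi_r(1)=0$. Itô's
formula and Burkholder's inequality give
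\[
\zeta_r=\frac1{\sqrt m}\sum_j\Bigl[\psi_r\bigl(\tfrac jm\bigr)(D\phi\,a^{1/2})(Z_s)\,g_j
-\frac{\psi_r'(j/m)}{\sqrt{mT_k}}\,\eta_j\Bigr]+O(\sqrt{\tau_k}).
\]
The remainder includes the term $O(\tau_k)$ of \eqref{eq:reading}, multiplied by
$T_k^{-1/2}$. The normalised Brownian increment over the $k$-block is
$g=m^{-1/2}\sum_jg_j$.

Consider the conditional expectation, given $\F_s$, of a polynomial in these
sums. Starting from the last, replace each $(\eta_j,g_j)$ by an independent
centred Gaussian vector with covariance $\diag(\Sigma(Z_s),\Id)$. In each
replacement the first-order Taylor terms agree, the second-order terms differ
by $O(\sqrt{\tau_k}/m)$, and the others are $O(m^{-3/2})$. The total change is
$O(\sqrt{\tau_k})$.

Both $(\psi_r)$ and $(\psi_r'/(\pi r))$ are orthonormal. By \eqref{eq:scales}, the
conditional moments of $((\zeta_r),g)$ therefore agree, up to $O(\sqrt{\tau_k})$,
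with those of a centred Gaussian vector in which the $\zeta_r$ are independent
with covariances $\mathsf C_r(Z_s)$. For $k=0$ this follows directly by freezing
the coefficients over one step.

Now let $\eta$ be the quadratic statistic minus its conditional mean. Odd Gaussian
moments vanish and $\sqrt{\tau_k}=\tau_{k+1}$, so \eqref{eq:reading} holds at order
$k+1$.
\end{proof}

\subsection{Statistical estimators}

\begin{proposition}[Model-free estimator]\label{prop:free}
At each endpoint $s$ of a $k$-block there is a function $\hat\Phi_k(s)$ of the
samples up to $s$, not depending on $a$, $b$ or $n$, with
$\hat\Phi_k(s)=\Phi_k(Z_s)+O(\sqrt{\tau_k})$.
\end{proposition}

\begin{proof}
Take $\hat\Phi_0(s)=X_s$. The pair $(X_s,\zeta\zeta^\top)$ is a reading of $\Phi_1$
of order one. Given a reading of $\Phi_k$ of order $k$, the identity
$4\mathsf C_1-\mathsf C_2=3\Gamma(\Phi_k,\Phi_k)$ and Lemma~\ref{lem:read} show that
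\[
\Bigl(X_s,\ \tfrac13\bigl(4\zeta_1\zeta_1^\top-\zeta_2\zeta_2^\top\bigr)\Bigr)
\]
is a reading of $\Phi_{k+1}$ of order $k+1$. Let $\hat\Phi_k(s)$ be the average of
the $m_k$ readings of order $k$ in the $k$-block ending at $s$. Its error is
$O(\sqrt{T_k}+m_k^{-1/2})$.
\end{proof}

In particular, $\hat\Phi_{k-1}(s)$ is a reading of order $k$ with variance zero.
Its components can be appended to, or combined linearly with, any reading of
order $k$.

\begin{proposition}[Locally efficient estimator]\label{prop:upper}
Let $\ell\ge1$ and $\varepsilon>0$, and let $f$ be smooth with $df\in E_\ell$ near a
regular point $z_0$. There are estimators such that
$\limsup_N\delta_N(A)\le\varepsilon\,\PP(Z_1\in A)$ for all Borel subsets $A$ of
some neighbourhood of $z_0$.
\end{proposition}

\begin{proof}
If $\ell>L$, then $f$ is locally a function of $\Phi_{\ell-1}$, and
Proposition~\ref{prop:free} suffices. Assume $\ell\le L$.

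\emph{Efficient readings.} For $k\le\ell$ we construct a reading of order $k$ of a
map $\phi^k$, with variance $\Sigma_k$, such that:
\begin{enumerate}
\item[(a)] near $z_0$, both $\phi^k$ and $\Sigma_k$ depend only on $z^{\le k}$;
\item[(b)] $d\phi^k=dz^k$ at $z_0$;
\item[(c)] $\tilde I_k:=(K_{k-1}\Sigma_k(z_0))^{-1}\to I_k(z_0)$ as $K\to\infty$.
\end{enumerate}
Given the reading of order $k$, apply Lemma~\ref{lem:read} to
$\phi=(z^{<k},\phi^k)$. By (a), (b) and \eqref{eq:chain}, $\mathsf C_r$ depends only
on $z^{\le k+1}$ near $z_0$. At $z_0$ it satisfies
\[
\mathsf C_r=C_k(\pi r/K;\tilde I_k),\qquad
\partial_\alpha\mathsf C_r=\partial_\alpha a_k
\]
for each coordinate $\alpha$ of $z^{k+1}$. With all matrices evaluated at $z_0$, put
\[
J=\sum_{r=1}^{K^2}F_k(\pi r/K;\tilde I_k),\qquad
Y=J^{-1}\Bigl(\frac12\sum_{r=1}^{K^2}\zeta_r^\top\mathsf C_r^{-1}
(\partial_\alpha a_k)\,\mathsf C_r^{-1}\zeta_r\Bigr)_\alpha .
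\]
For $\zeta\sim\mathcal N(0,C)$ and symmetric $M,M'$, the form $\zeta^\top M\zeta$ has
mean $\tr(MC)$ and covariance $2\tr(MCM'C)$ with $\zeta^\top M'\zeta$. So at $z_0$
the target of $Y$ has derivative $\Id$ in $z^{k+1}$, and its variance is $J^{-1}$.
Subtracting a linear function of the zero-variance reading of $z^{\le k}$ gives
(a) and (b) at order $k+1$. Also $\tilde I_{k+1}=J/K$ is a Riemann sum for
\eqref{eq:rec}, so (c) follows from \eqref{eq:Fbound}. The induction starts with the
same formula for the single statistic $\zeta$, for which $J=I_1(z_0)$.

\emph{The filter.} Let $B,Q,I,P$ be the matrices of level $\ell$ at $z_0$. The map
$y=\phi^\ell-Bz^{<\ell}$ has a reading of order $\ell$ with variance $\Sigma_\ell$,
and $\Gamma(y,y)(z_0)=Q$. Let $Y_j$ be this reading on the block $[s_j,s_{j-1}]$,
where $s_j=1-(j+1)T_{\ell-1}$. Put $H=PI$, which has positive eigenvalues. Put also
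$h=T_{\ell-1}/\tau_\ell$ and $j_*=\lfloor h^{-1}\log^2N\rfloor$. Define
\[
\hat y=\sum_{j=0}^{j_*}c_jY_j,\qquad
c_j=e^{-jhH}-e^{-(j+1)hH}\quad(j<j_*),\qquad c_{j_*}=e^{-j_*hH}.
\]
Summation by parts gives
\[
y(Z_1)-\hat y=\sum_je^{-jhH}\bigl(y(Z_{s_{j-1}})-y(Z_{s_j})\bigr)
-\sum_jc_j\eta_j+O(\tau_\ell).
\]
This is $O(\sqrt{\tau_\ell})$. By \eqref{eq:reading} and $h/\tau_\ell\to K_{\ell-1}$,
its conditional second moment matrix given $\F_{s_{j_*}}$, divided by $\tau_\ell$,
equals $\Pi(Z_{s_{j_*}})+o(1)$ in $L^1$, where
\[
\Pi(z)=\int_0^\infty e^{-uH}\bigl(\Gamma(y,y)(z)
+K_{\ell-1}H\Sigma_\ell(z)H^\top\bigr)e^{-uH^\top}du .
\]
At $z_0$ the bracket tends to $Q+PIP=2Q$ as $K\to\infty$. Since $HP+PH^\top=2Q$, it
follows that $\Pi(z_0)\to P$.

Near $z_0$ write $f=\tilde f(z^{<\ell},y)$ with $\tilde f\in C_c^\infty$. Then
$\partial_y\tilde f=\partial_\ell f$ at $z_0$. Take
$\hat f_N=\tilde f(\hat z^{<\ell},\hat y)$, where $\hat z^{<\ell}$ is read from
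$\hat\Phi_{\ell-1}(1)$ and has error $O(\tau_\ell)$. The moment bounds allow us to
interchange $\mathbf 1_A(Z_1)$ and $\mathbf 1_A(Z_{s_{j_*}})$. Hence
\[
\E[e_N^2\mathbf 1_A(Z_1)]\longrightarrow
\E\bigl[\bigl((\partial_y\tilde f)^\top\Pi\,\partial_y\tilde f\bigr)(Z_1)\,
\mathbf 1_A(Z_1)\bigr].
\]
The function inside is continuous. For large $K$ it is smaller than
$\V_\ell f+\varepsilon$ at $z_0$, and therefore on a neighbourhood of $z_0$.
\end{proof}

\subsection{Main convergence theorem}

\begin{theorem}[Exact cost of each level]\label{thm:main}
Let $\ell\ge1$, and let $f:\R^n\to\R$ be smooth.
\begin{enumerate}
\item[(i)] \textnormal{\textsc{Model-free rate.}} There are estimators, not
depending on the model, with
$\|\hat\Phi_\ell-\Phi_\ell(Z_1)\|_{L^p}\le C_pN^{-1/2^{\ell+1}}$ for all $p<\infty$.

\item[(ii)] \textnormal{\textsc{Exact risk.}} If $df\in E_\ell$ on an open set $A$
of regular points, then all estimators satisfy
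\[
\liminf_N\ N^{1/2^\ell}\,\E\bigl[(\hat f_N-f(Z_1))^2\mathbf 1_A(Z_1)\bigr]
\ge\E\bigl[\V_\ell f(Z_1)\mathbf 1_A(Z_1)\bigr].
\]
The bound is locally sharp in the sense of Proposition~\ref{prop:upper}.

\item[(iii)] \textnormal{\textsc{Completeness.}} If
$df(z_0)\notin\bigcup_kE_k(z_0)$ at some regular point $z_0$, then $f(Z_1)$ is not
almost surely a function of $(X_t)_{0\le t\le1}$. In particular, it has no
consistent estimator.

\item[(iv)] \textnormal{\textsc{Gaussian limit of the filter.}} Assume that the
regular points have full measure and that some $\Phi_k$ is injective on a Borel
set of full measure; both hold generically. If $df\in E_\ell$ at all regular
points, there are estimators $\hat f_N$ such that, weakly in probability,
\[
\operatorname{Law}\Bigl(N^{1/2^{\ell+1}}\bigl(f(Z_1)-\hat f_N\bigr)\Bigm|\X_N\Bigr)
\longrightarrow\mathcal N\bigl(0,\V_\ell f(Z_1)\bigr).
\]
If $f$ is a smooth Lipschitz function of $\Phi_\ell$, then also
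$N^{1/2^\ell}\Var(f(Z_1)\mid\X_N)\to\V_\ell f(Z_1)$ in $L^1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Proposition~\ref{prop:free} with $K=1$. For (ii), split $A$ into
countably many Borel sets to which Proposition~\ref{prop:lower} applies, and use
Fatou's lemma.

\emph{Part (iii).} Put $u=z^{\le L}$. Its covariance $a_L$ depends only on $u$, and
$\partial_*f\ne0$ near $z_0$. Condition on $\F_{1-T}$, with $Z_{1-T}=z$ near $z_0$.
Extend the coefficients as in Section~\ref{sec:frozen}, and remove the drift by
Girsanov's theorem. This changes the law on $[1-T,1]$ by $o(1)$ in total variation
as $T\downarrow0$.

With the triangular square root, $u$ is then the strong solution of an autonomous
equation driven by its own Brownian motion $W^u$. Up to $o_{\PP}(1)$, the variable
$T^{-1/2}(f(Z_1)-f(z))$ is a function of $W^u$ plus an independent Gaussian variable
of variance $(\partial_*f)^\top Q_*\partial_*f>0$, where $Q_*$ is the residual
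covariance of $z^*$. So for small $c$ and $T$, every function of $X$ misses $f(Z_1)$
by at least $c\sqrt T$ with conditional probability at least $\frac12$, uniformly
in $z$ near $z_0$. Such starting points have positive probability.

\emph{Part (iv).} Fix $\varepsilon>0$. Choose disjoint compact sets
$A_1,\dots,A_p$ inside the set on which $\Phi_k$ is injective, with
$\PP(Z_1\in\bigcup A_i)\ge1-\varepsilon$. Choose them so that each lies in a
neighbourhood where Propositions~\ref{prop:lower} and~\ref{prop:upper} both apply.

Use the estimator attached to the set $A_i$ whose image $\Phi_k(A_i)$ is nearest to
$\hat\Phi_k(1)$. The images are disjoint and compact, so on $\{Z_1\in A_i\}$ the index
$i$ is selected with probability tending to one. Sum \eqref{eq:rigid} over $i$,
taking for $G_N$ the sign of the conditional expectation below. This gives
\[
\limsup_N\E\,\bigl|\E\bigl[\chi(e_N)-\gamma_{\V_\ell f(Z_1)}\chi\bigm|\X_N\bigr]\bigr|
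\le\sqrt\varepsilon+2\varepsilon .
\]
A diagonal choice $\varepsilon=\varepsilon_N\downarrow0$ makes the left side vanish
for a countable convergence-determining family of functions $\chi$.

The state $Z_1$ is a Borel function of $\Phi_k(Z_1)$, which is consistently
estimated. Approximation by continuous functions therefore gives
$\E[h(Z_1)\mid\X_N]\to h(Z_1)$ in $L^1$ for every bounded Borel $h$. Taking
$h=\gamma_{\V_\ell f}\chi$ proves the Gaussian limit.

Finally, the normalised conditional variance is $\frac12\E[(e_N-e_N')^2\mid\X_N]$,
where $e_N'$ is a conditionally independent copy of $e_N$. If $f$ is a Lipschitz
function of $\Phi_\ell$, then $e_N-e_N'$ is bounded in $L^4$ by (i). Uniform
integrability gives the last claim.
\end{proof}

\begin{corollary}[Recovery of a generic hidden state]\label{cor:state}
Let $a$ be generic and let $\ell=\min\{k:n_k\ge n\}$. Then $Z_1$ can be estimated
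with error $O_{\PP}(N^{-1/2^{\ell+1}})$, and cannot be estimated with error
$o_{\PP}(N^{-1/2^{\ell+1}})$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:closure}, at regular points $E_\ell$ is the whole cotangent
space and $E_{\ell-1}$ is not. Apply Theorem~\ref{thm:main}(iv) to the coordinate
functions. At each regular point at least one has positive limiting variance.
\end{proof}

\section{Examples}\label{sec:examples}

\paragraph{One generic series.}
For $d=1$, Corollary~\ref{cor:state} gives the following rates. Since
$\log n_k\asymp2^k$ by \eqref{eq:count}, the exponent has order $1/\log n$.
\begin{center}
\begin{tabular}{lccccc}
\toprule
dimension $n$ & $2$ & $3$--$4$ & $5$--$11$ & $12$--$67$ & $68$--$2279$\\
depth $\ell$ & $1$ & $2$ & $3$ & $4$ & $5$\\
optimal rate & $N^{-1/4}$ & $N^{-1/8}$ & $N^{-1/16}$ & $N^{-1/32}$ & $N^{-1/64}$\\
\bottomrule
\end{tabular}
\end{center}
Asymptotically, halving the error takes $16$ times as many observations at level
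one, $256$ times as many at level two, and $65\,536$ times as many at level three.

In the next two examples the coefficients are modified outside a compact set so
as to meet our assumptions. The statements concern the interior of that set.

\paragraph{A volatility cascade.}
Let $dZ^k=s_k\,dW^k$ with independent noises, where $s_k=\exp(Z^{k+1})$ for $k<L$
and $s_L$ is a positive constant. Then \eqref{eq:rec} reads $I_1=2$,
$I_{k+1}=\frac12s_k\sqrt{I_k}$ and $P_k=s_k/\sqrt{I_k}$. Hence
\[
P_1=2^{-1/2}s_1,\qquad P_2=2^{1/4}s_2\,s_1^{-1/2},\qquad
P_3=2^{5/8}s_3\,s_2^{-1/2}s_1^{-1/4}.
\]
The first value is the Nelson--Foster constant for log-volatility.

\paragraph{Two variance factors.}
Let $X$ have variance $v=v_1+v_2$, where $v_i$ has diffusion coefficient
$\xi_i\sqrt{v_i}$ with $\xi_i>0$, and the three noises are independent. Then
$\Gamma(v,v)=\xi_1^2v_1+\xi_2^2v_2$. If $\xi_1\ne\xi_2$, the optimal rate is
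$N^{-1/4}$ for the sum and $N^{-1/8}$ for each factor. If $\xi_1=\xi_2$, the tower
stops at level one. The individual factors then have no consistent estimator,
whatever their drifts.

\section{Conclusion and outlook}

For a generic hidden diffusion, a short tower of covariance descriptors is an
exact Markov state. This justifies conditioning a triangular generator on
finitely many such descriptors. What limits the construction is the accuracy with
which they can be known: the exponent halves at each level, and \eqref{eq:rec}
gives the constant that no descriptor computed from the samples can improve.
Three questions are not settled here.

\paragraph{Rank-deficient covariances.}
Our proofs use ellipticity. Along a direction without noise, drifts also become
observable, so the tower would have to include time derivatives.

\paragraph{Unknown models.}
The optimal rate for the descriptors is attained without knowledge of the model.
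Our estimator for the optimal constant uses $a$, though not $b$.

\paragraph{Generation from estimated descriptors.}
We have determined the error in the state supplied to a generator. Its
propagation through the kernel regression of \cite{Bocchi} remains to be analysed.

\appendix

\section{Technical proofs for the frozen reference}\label{app:tech}

We write $\mathsf n_C$ for the centred Gaussian density with covariance $C$.

\subsection{One-step Gaussian approximation}

\begin{lemma}\label{lem:hell}
For uniformly elliptic coefficients in $C_b^\infty$, the transition density satisfies
\[
\sup_z\int\Bigl(\sqrt{p_\Delta(z,y)}-\sqrt{\mathsf n_{\Delta a(z)}(y-z)}\Bigr)^2dy
\le C\Delta\log^3N .
\]
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the generator, $G_s(x)=\mathsf n_{sa(y)}(y-x)$, and
$\lambda=C_0\sqrt{\log N}$ with $C_0$ large. Direct differentiation gives
\[
|(\mathcal L-\partial_s)G_s|\le Cs^{-1/2}\bigl(1+|x-y|/\sqrt s\bigr)^3G_s
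\le Cs^{-1/2}\bigl(\lambda^3G_s+\Delta^2G_{2s}\bigr).
\]
Apply Duhamel's formula
\[
p_\Delta(z,y)=w_\Delta(z)+\int_0^\Delta\!\!\int p_{\Delta-s}(z,x)\,
(\mathcal L-\partial_s)w_s(x)\,dx\,ds
\]
to $w_s=\exp(\pm2C\lambda^3\sqrt s)\,G_s$. The exponential factor absorbs the term
$\lambda^3G_s$, and we obtain
\[
|p_\Delta(z,y)-G_\Delta(z)|\le C\lambda^3\sqrt\Delta\,G_\Delta(z)+R(y),
\qquad\int R\le C\Delta^2 .
\]
For $|y-z|\le\lambda\sqrt\Delta$, replacing $a(y)$ by $a(z)$ multiplies $G_\Delta(z)$
by $1+O(\lambda^3\sqrt\Delta)$. Outside this ball both functions have mass
$O(\Delta^2)$. So the same inequality holds with $q=\mathsf n_{\Delta a(z)}(y-z)$ in
place of $G_\Delta(z)$. Conclude with
$(\sqrt p-\sqrt q)^2\le\min(|p-q|,\,|p-q|^2/q)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:post}}\label{app:lik}

We reveal level $k$ at the endpoints of the $k$-blocks, for each $k<\ell$, and
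compute by induction the information that the revealed data carry about the next
level.

\paragraph{Step 1: records and their densities.}
The \emph{record} of a $0$-block is the final value of $V^0$. For $1\le k<\ell$, the
record of a $k$-block consists of the records of its sub-blocks and the final value
of $V^k$. By \eqref{eq:ref} and Lemma~\ref{lem:coord}(ii), the evolution of
$V^{\le k}$ inside a $k$-block depends only on the noises $g^{\le k}$ and on the
initial value $(u,\theta)$ of $(V^{\le k},V^{k+1})$. Given the past, the record
therefore has a positive density $q_k(\cdot\mid u,\theta)$. For fixed $N$ this is a
marginal of a finite product of uniformly elliptic Gaussian kernels with smooth
bounded coefficients, which justifies the differentiations under the integral
below.

Now fix $1\le k\le\ell$ and a $k$-block starting from $v$. Write $m=m_k$, $B=B_k(v)$
and $Q=Q_k(v)$. Let $D_j$ be the record of the $j$-th sub-block, and let
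$(U_j,\Theta_j)$ be the value of $(V^{<k},V^k)$ at its end. Then $U_j$ is part of
$D_j$, and
\begin{equation}\label{eq:theta}
\Theta_j=\Theta_0+B(U_j-U_0)+Q^{1/2}w_j,\qquad w_j=\sqrt{T_k}\,w(j/m),
\end{equation}
where $w$ is a standard Brownian motion on $[0,1]$ that generates the noise $g^k$.
Given $w$, the density of $D=(D_1,\dots,D_m)$ is
$\prod_{j<m}q_{k-1}(D_{j+1}\mid U_j,\Theta_j)$.

\paragraph{Step 2: uniform smoothness.}
We claim that for $k<\ell$, $|\alpha|\ge1$ and $p<\infty$,
\begin{equation}\label{eq:smooth}
\sup_{N,u,\theta}\int|\partial_\theta^\alpha\log q_k|^p\,q_k<\infty .
\end{equation}
This is clear for the Gaussian family $q_0$. For the induction step, denote the
parameter by $\rho=v^{k+1}$. It enters only through $B$ and $Q$. For a sequence
$(x_j)$ put $x_j^\circ=x_j-x_0-\frac jm(x_m-x_0)$. Then
$\Theta_j^\circ=BU_j^\circ+Q^{1/2}w_j^\circ$. Relative to Lebesgue measure and the
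law of $w^\circ$, the joint density of $(D,\Theta_m,w^\circ)$ is $e^\lambda$, where
\[
\lambda=\log\mathsf n_{T_kQ}\bigl(\Theta_m-\Theta_0-B(U_m-U_0)\bigr)
+\sum_{j<m}\log q_{k-1}(D_{j+1}\mid U_j,\Theta_j).
\]
Differentiate in $\rho$ with $(D,\Theta_m,w^\circ)$ fixed. The derivatives of the
first term are bounded in every $L^p$. Moreover,
\[
\partial_\rho^\alpha\Theta_j=R_j-\tfrac jmR_m,\qquad
R_j=(\partial^\alpha_\rho B)(U_j-U_0)+(\partial_\rho^\alpha Q^{1/2})w_j,
\]
where $R_j$ is adapted to $(D_i,w_i)_{i\le j}$ and is $O(\sqrt{\tau_k})$ in every $L^p$.

The chain rule produces two kinds of terms from the sum. Those with at least two
derivative factors of $\Theta_j$ add up to $O(m\tau_k)=O(1)$, by the induction
hypothesis. The remaining term is
\[
\sum_js_{j+1}\cdot R_j-R_m\cdot\sum_j\tfrac jm\,s_{j+1},\qquad
s_{j+1}=\partial_\theta\log q_{k-1}(D_{j+1}\mid U_j,\Theta_j).
\]
The $s_{j+1}$ are martingale differences bounded in every $L^p$. By the inequalities
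of Burkholder and Hölder, this term is $O(\sqrt{m\tau_k})=O(1)$. Since
$\partial^\alpha_\rho q_k/q_k=\E[e^{-\lambda}\partial^\alpha_\rho e^\lambda\mid D,\Theta_m]$,
the claim follows.

In particular, the second derivatives of $\sqrt{q_k}$ are bounded in $L^2$. So,
uniformly in $N$,
\begin{equation}\label{eq:dqm}
\Bigl\|\sqrt{q_k(\cdot\mid u,\theta+h)}
-\bigl(1+\tfrac12h\cdot\partial_\theta\log q_k\bigr)\sqrt{q_k(\cdot\mid u,\theta)}\Bigr\|_{L^2}
\le C|h|^2 .
\end{equation}

Let $J_k(u,\theta)$ be the Fisher information of $q_k$ in $\theta$. Define $I_1^K=I_1$
and
\[
I_{k+1}^K=\frac1K\sum_{r\ge0}F_k(\pi r/K;I_k^K).
\]
Near $z_0$ these matrices are continuous and positive definite. By
\eqref{eq:Fbound}, $I_k^K\to I_k$ locally uniformly as $K\to\infty$. Steps 3 and 4
prove by induction that, as $N\to\infty$,
\begin{equation}\label{eq:fisher}
J_{k-1}\longrightarrow K_{k-1}I^K_k\quad\text{locally uniformly near }z_0,
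\qquad1\le k\le\ell .
\end{equation}
For $k=1$ this is an identity.

\paragraph{Step 3: the limit of one block.}
Assume \eqref{eq:fisher} for $k$. To obtain uniformity, let the starting point depend
on $N$ and converge to $v$. Let $\PP^\circ$ be the law under which $D$ has density
$\prod_jq_{k-1}(D_{j+1}\mid U_j,\Theta_0)$ and is independent of $w$. Put
$s^\circ_{j+1}=\partial_\theta\log q_{k-1}(D_{j+1}\mid U_j,\Theta_0)$. Define processes
on $[0,1]$ by linear interpolation of
\[
\bar U(j/m)=T_k^{-1/2}(U_j-U_0),\qquad S(j/m)=T_k^{1/2}\sum_{i\le j}s_i^\circ,
\]
and set $\bar\Theta=B\bar U+Q^{1/2}w$.

Under $q_{k-1}(\cdot\mid u,\theta)$, the increment of $U$ is $O(\sqrt{T_{k-1}})$ in
every $L^p$ and has covariance $T_{k-1}(a_{k-1}(u,\theta)+o(1))$. Its mean is zero for
every $\theta$. Differentiating the mean shows that it is uncorrelated with the
score. The martingale functional central limit theorem
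\cite[Theorem VIII.3.33]{JS} applies, because the conditional covariances converge
by \eqref{eq:scales} and \eqref{eq:fisher}, and \eqref{eq:smooth} gives Lindeberg's
condition. Thus, under $\PP^\circ$, $(\bar U,S,w)$ converges in law to three
independent Brownian motions with covariances
\[
a_{k-1}(v),\qquad\Lambda:=K^2I^K_k(v),\qquad\Id .
\]

Let $\mathsf L$ be the density of the reference law of $(D,w)$ relative to
$\PP^\circ$. Write $\mathsf L=\prod_j(1+\beta_j)^2$, where $(1+\beta_j)^2$ is the
$j$-th ratio of densities, and put $h_j=\Theta_j-\Theta_0$, defined by
\eqref{eq:theta}. By \eqref{eq:dqm}, $\beta_j-\frac12h_j\cdot s^\circ_{j+1}$ has
conditional second moment at most $C|h_j|^4$, and
$\sum_j\E^\circ|h_j|^4=O(m\tau_k^2)\to0$. Also, the conditional mean of $\beta_j$ is
$-\frac12$ times that of $\beta_j^2$. Expanding the logarithm gives
\[
\log\mathsf L=\sum_jh_j\cdot s_{j+1}^\circ
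-\frac12\sum_jh_j^\top J_{k-1}(U_j,\Theta_0)h_j+o_{\PP^\circ}(1).
\]
The martingale sum is approximated in $L^2$, uniformly in large $N$, by Riemann sums
over a fixed fine partition of $[0,1]$. So $\mathsf L$ converges, jointly with
$(\bar U,S,w)$, to
\[
\mathsf L^\infty=\exp\Bigl(\int_0^1\bar\Theta\cdot dS
-\frac12\int_0^1\bar\Theta^\top\Lambda\bar\Theta\,dt\Bigr).
\]
Conditioning on $(\bar U,w)$ shows that $\mathsf L^\infty$ has mean one. Under the
measure with this density, $(\bar U,\bar\Theta)$ is a Brownian motion with covariance
$a_k(v)$, and
\begin{equation}\label{eq:limit}
dS=\Lambda\bar\Theta\,dt+\Lambda^{1/2}dW'
\end{equation}
for an independent Brownian motion $W'$.

The variables $\mathsf L$ and their limit all have mean one, so they are uniformly
integrable. Hence, for each $\varepsilon>0$, there is a bounded continuous function
$\Psi\ge0$ of $(\bar U,S,w)$ with
\begin{equation}\label{eq:L1}
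\E|\mathsf L^\infty-\Psi|\le\varepsilon,\qquad
\limsup_N\E^\circ|\mathsf L-\Psi|\le\varepsilon .
\end{equation}

\paragraph{Step 4: convergence of the information.}
Let $k<\ell$, and compare two values $\rho$ and $\rho+h$ of $v^{k+1}$. The objects
$\PP^\circ$, $\bar U$, $S$ and $\Lambda$ are the same for both. The record is
equivalent to $(D,\bar\Theta(1))$. Replacing $\mathsf L$ by $\Psi$ changes its law by
at most $\varepsilon+o(1)$ in total variation. The resulting measure has density
\[
\bar\Psi(\bar U,S,y)=\mathsf n_Q(y-B\bar U(1))\;
\E_w\bigl[\Psi(\bar U,S,w)\bigm|Q^{1/2}w(1)=y-B\bar U(1)\bigr]
\]
relative to $\PP^\circ(dD)\,dy$. Let $\bar\Psi'$ be the corresponding density for
$\rho+h$. Then $\int(\bar\Psi\bar\Psi')^{1/2}dy$ is a bounded continuous function of
$(\bar U,S)$ and of the coefficients. Let $N\to\infty$ and then $\varepsilon\to0$. It
follows that the Hellinger distance between the two laws of the record converges
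to that between the two laws of $(\bar U,S,\bar\Theta(1))$ in the model
\eqref{eq:limit}.

To compute the latter, let $\psi_0=1$ and $\psi_r(t)=\sqrt2\cos(\pi rt)$. The vectors
\[
\Bigl(\int_0^1\psi_r\,d\bar U,\ \ \psi_r(1)\bar\Theta(1)-\Lambda^{-1}\int_0^1\psi_r'\,dS\Bigr),
\qquad r\ge0,
\]
generate the same $\sigma$-field as $(\bar U,S,\bar\Theta(1))$, because the cosine and
sine systems are both complete. Integration by parts shows that they are independent,
with laws $\mathcal N(0,C_k(\pi r/K;I_k^K))$. For the $r$-th factor, the squared
Hellinger distance is $\frac14F_k(\pi r/K;I_k^K)(h,h)+o(|h|^2)$. By \eqref{eq:Fbound} it
is at most $C|h|^2/(1+r^2)$. So the limiting squared distance is
$\frac14KI^K_{k+1}(h,h)+o(|h|^2)$.

On the other hand, \eqref{eq:dqm} shows that the distance for finite $N$ is
$\frac12J_k(h,h)^{1/2}+O(|h|^2)$, uniformly in $N$. Letting $N\to\infty$ and then
$h\to0$ along rays gives \eqref{eq:fisher} for $k+1$.

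\paragraph{Step 5: the deepest level.}
Take $k=\ell$, so that the block is the whole window, and let
$\mathcal G_N=\sigma(D)$. In the model \eqref{eq:limit}, the Kalman--Bucy theorem shows
that the law of $\bar\Theta(1)$ given $(\bar U,S)$ is
$\mathcal N(\mu(\bar U,S),\Pi(1))$, where
\[
\Pi'=Q-\Pi\Lambda\Pi,\qquad\Pi(0)=0 .
\]
The mean $\mu$ integrates smooth deterministic kernels against $d\bar U$ and $dS$, so
it is a continuous functional.

For bounded continuous $\chi$, put
$\tilde\chi=\chi(\bar\Theta(1)-\mu(\bar U,S))-\int\chi\,d\mathcal N(0,\Pi(1))$. By
Bayes' formula,
\[
\E\,\bigl|\E[\tilde\chi\mid\mathcal G_N]\bigr|
=\E^\circ\bigl|\E_w[\tilde\chi\,\mathsf L]\bigr| .
\]
By \eqref{eq:L1} and weak convergence, the right side tends to the same expression in
the limit model, which is zero. This proves the asserted convergence, with
$\mu_N=\Theta_0+\sqrt{T_\ell}\,\mu(\bar U,S)$ and $P^K_\ell=K\Pi(1)$. It is uniform on
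$O$, because the starting points were an arbitrary convergent sequence and the
kernels of $\mu$ depend continuously on them.

Finally, $P^K_\ell$ is the value at time $K$ of the solution of $P'=Q-PI^K_\ell P$ with
$P(0)=0$. In a basis where $Q=\Id$ and $I^K_\ell=\diag(\kappa_i^2)$, it equals
$\diag(\kappa_i^{-1}\tanh(K\kappa_i))$. Since $I_\ell^K\to I_\ell$ uniformly on $O$, we
conclude that $P_\ell^K\to P_\ell$ uniformly on $O$. \qed

\begin{thebibliography}{99}\small

\bibitem{AMS} E. Allaj, M. E. Mancino and S. Sanfelici. Identifying the number of
latent factors of stochastic volatility models. Working Paper 02/2024, DISEI,
Università di Firenze, 2024.

\bibitem{BGS} K. Barański, Y. Gutman and A. Śpiewak. A probabilistic Takens theorem.
\emph{Nonlinearity} 33:4940--4966, 2020.

\bibitem{BMMRT} E. Barucci, P. Malliavin, M. E. Mancino, R. Renò and A. Thalmaier. The
price-volatility feedback rate: an implementable mathematical indicator of market
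stability. \emph{Math. Finance} 13:17--35, 2003.

\bibitem{BHMR} M. Bibinger, N. Hautsch, P. Malec and M. Reiß. Estimating the quadratic
covariation matrix from noisy observations: local method of moments and efficiency.
\emph{Ann. Statist.} 42:1312--1346, 2014.

\bibitem{Bocchi} G. Bocchi. Triangular-reference Schrödinger bridges for time series
generation. arXiv:2605.27478, 2026.

\bibitem{CT} C. H. Chong and V. Todorov. Volatility of volatility and leverage effect
from options. arXiv:2305.04137, 2023.

\bibitem{CKX} D. Crisan, M. Kouritzin and J. Xiong. Nonlinear filtering with signal
dependent observation noise. \emph{Electron. J. Probab.} 14:1863--1883, 2009.

\bibitem{Friedman} A. Friedman. \emph{Partial Differential Equations of Parabolic
Type}. Prentice-Hall, 1964.

\bibitem{Garcia} C. Garcia, L. Perea Durán, A. Venezia and A. Conradie. From the
stochastic embedding sufficiency theorem to a superspace diffusion framework.
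arXiv:2603.20423, 2026.

\bibitem{GJ} A. Gloter and J. Jacod. Diffusions with measurement errors. I. Local
asymptotic normality. \emph{ESAIM Probab. Stat.} 5:225--242, 2001.

\bibitem{GG} M. Golubitsky and V. Guillemin. \emph{Stable Mappings and Their
Singularities}. Springer, 1973.

\bibitem{Hairer} M. Hairer. Exponential mixing properties of stochastic PDEs through
asymptotic coupling. \emph{Probab. Theory Related Fields} 124:345--380, 2002.

\bibitem{HHP} M. Hamdouche, P. Henry-Labordère and H. Pham. Generative modeling for
time series via Schrödinger bridge. arXiv:2304.05093, 2023.

\bibitem{Hoffmann} M. Hoffmann. Rate of convergence for parametric estimation in a
stochastic volatility model. \emph{Stochastic Process. Appl.} 97:147--170, 2002.

\bibitem{JS} J. Jacod and A. N. Shiryaev. \emph{Limit Theorems for Stochastic
Processes}. Second edition, Springer, 2003.

\bibitem{JL} M. Joannides and F. LeGland. Nonlinear filtering with continuous time
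perfect observations and noninformative quadratic variation. In \emph{Proc. 36th IEEE
Conference on Decision and Control}, 1997.

\bibitem{MP} O. Mazhar and H. Pham. Direct estimation of Schrödinger bridge
time-series drifts: finite-sample, asymptotic, and adaptive guarantees.
arXiv:2605.05432, 2026.

\bibitem{NF} D. B. Nelson and D. P. Foster. Asymptotic filtering theory for univariate
ARCH models. \emph{Econometrica} 62:1--41, 1994.

\bibitem{PGJ} O. Pfohl, H. Großmann and T. Jahn. Which SDE does bridge matching learn
from time series? arXiv:2612.17252, 2026.

\bibitem{Reiss} M. Reiß. Asymptotic equivalence for inference on the volatility from
noisy observations. \emph{Ann. Statist.} 39:772--802, 2011.

\bibitem{SSS} D. Sheng, M. Song and H. Sun. Nonparametric Schrödinger bridge time
series generator: algorithm, convergence analysis and applications.
arXiv:2608.13968, 2026.

\bibitem{SBDH} J. Stark, D. S. Broomhead, M. E. Davies and J. Huke. Delay embeddings
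for forced systems. II. Stochastic forcing. \emph{J. Nonlinear Sci.} 13:519--577, 2003.

\bibitem{Takens} F. Takens. Detecting strange attractors in turbulence. In
\emph{Dynamical Systems and Turbulence}, Lecture Notes in Math. 898, 366--381.
Springer, 1981.

\bibitem{Vetter} M. Vetter. Estimation of integrated volatility of volatility with
applications to goodness-of-fit testing. \emph{Bernoulli} 21:2393--2418, 2015.

\end{thebibliography}
\end{document}
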